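# Ordering Cones and Parametric Well-posedness for Strongly Concave Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper determines the Banach spaces $Y$ and solid ordering cones $C$ for which strong concavity forces parametric well-posedness of weak vector equilibrium problems. The decision space $X$ is infinite dimensional and reflexive, with a Kadec–Klee norm. The families considered are solvable, vanish on the diagonal, and are cone upper semicontinuous in the decision variable and, uniformly on bounded sets, in the parameter. All strongly concave families of this kind, on all closed convex feasible sets, are well-posed if and only if no bounded sequence stays away from $C$ while its pairwise sums lie in $C$. This is equivalent to a one-sided Schur property. If $C$ is normal and the feasible set has interior points, the exact condition is instead that every bounded linear operator from $X$ to $Y$ be compact.

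**Keywords** weak vector equilibrium problems, parametric well-posedness, cone concavity, Schur property, compact operators

**2020 Mathematics Subject Classification** 49K40, 90C29, 90C33, 46B20

## 0 Introduction

A problem is well-posed when its approximate solutions are forced towards its exact solutions. Tykhonov [1] made this precise for scalar minimization, where strong convexity is a standard sufficient condition in infinite dimension (see [2]). Fang et al. [3] treated scalar equilibrium problems, and Kimura et al. [4] treated parametric vector equilibrium problems. Lee et al. [5] obtained compact solution sets for strongly monotone vector variational inequalities with finitely many criteria. Bianchi et al. [6] derived well-posedness of finite dimensional vector equilibrium problems from concavity. Ma, Wu and Gong [7, Theorem 2.5] proved a parametric theorem of this kind. They allow an arbitrary criterion space $Y$ with a solid ordering cone $C$, but the decision space $X$ is finite dimensional. Their other sufficient conditions require compact feasible sets.

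This suggests a question that does not seem to have been asked: *for which $(Y,C)$ can strong concavity take the place of the finite dimension of $X$?* Some restriction is needed. Order $\mathbb R\times\ell_2$ by the Lorentz cone. Then every point of the unit ball of $\ell_2$ is a weak minimizer of $x\mapsto(\|x\|^2,-2x)$, whereas a well-posed problem has a compact solution set.

In this paper we answer the question when $Y$ is a Banach space and $X$ is an infinite dimensional reflexive space with a Kadec–Klee norm, for the families specified in Definition 2.2. If all closed convex feasible sets are allowed, the answer is a geometric condition on $C$ that does not involve $X$ (Theorem 2.2). If $C$ is normal and the feasible set has interior points, it is a condition on the linear operators from $X$ to $Y$ that does not involve $C$ (Theorem 2.3). For a Hilbert space $X$ and the cone $\{(t,z):\|z\|_r\le t\}$ in $\mathbb R\times\ell_r$, the first condition means $r=1$ and the second means $r<2$. The condition on $C$ is related to the hiding sets of Banakh and Hetman [8], the 1-Schur property of Kalenda and Spurný [9] (see also [10]), and a theorem of Odell and Schlumprecht [11]. Remark 2.2 explains these links.

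## 1 Preliminaries and definitions

The following assumptions are in force everywhere. The space $X$ is a real reflexive Banach space with closed unit ball $B$. Its norm has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Hilbert spaces and $L^s$, $1<s<\infty$, are examples. Further, $P$ is a normed space, $Y\ne\{0\}$ is a real Banach space, $C\subset Y$ is a closed convex pointed cone, and $c\in\operatorname{int}C$ is fixed. We write $z\le w$ for $w-z\in C$.

Let $E\subset X$ be nonempty, closed and convex, and let $F:P\times E\times E\to Y$. Problem $(\mathrm{WVEP})_p$ asks for $x\in E$ with
$$F(p,x,y)\notin-\operatorname{int}C,\quad\forall y\in E.$$
Its solution set is $S(p)$.

The set $K=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(c)=1\}$ is nonempty and weak* compact. We use the scalarizing function (see [12])
$$q(z)=\max_{\xi\in K}\xi(z).$$
It is Lipschitz, sublinear and monotone, and
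$$q(z+tc)=q(z)+t,\qquad q(z)\le t\iff z\le tc,\qquad q(z)<0\iff z\in-\operatorname{int}C.$$
Put $|z|_c=\max\{q(z),q(-z)\}$. The cone is *normal* exactly when $|\cdot|_c$ is equivalent to the norm of $Y$.

**Definition 1.1** A mapping $g$ from a metric space to $Y$ is *$-C$-continuous* if, for every $x$ and $\varepsilon>0$, one has $g(x')\le g(x)+\varepsilon c$ for all $x'$ near $x$. A mapping $g:E\to Y$ is *$C$-concave* if $(1-t)g(x)+tg(x')\le g((1-t)x+tx')$ for all $x,x'\in E$ and $t\in[0,1]$.

These notions agree with those used in [7]. Suppose $g$ has both properties. Each $\xi\circ g$, $\xi\in K$, is concave and upper semicontinuous, hence weakly upper semicontinuous by Mazur's theorem. Also, for $x,w\in E$,
$$|g(x+\theta(w-x))-g(x)|_c\to0\quad\text{as }\theta\downarrow0,\tag{1}$$
because the difference is at least $\theta(g(w)-g(x))$ and is eventually at most $\varepsilon c$.

**Definition 1.2** The set $E$ has the *Mazur property* for $(Y,C)$ if
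$$\limsup_n q(g(x_n)-g(x))\le0$$
whenever $g:E\to Y$ is $C$-concave and $-C$-continuous and $x_n\rightharpoonup x$ in $E$.

**Definition 1.3** A sequence $\{z_n\}\subset Y$ is *hidden* if it is bounded, $z_n+z_m\in C$ for all $n\ne m$, and $\inf_n d(z_n,C)>0$. The last condition is equivalent to $\inf_n q(-z_n)>0$.

The cone $C$ has the *one-sided Schur property* if, for every bounded sequence $\{z_n\}\subset Y$,
$$\limsup_n\xi(z_n)\le0\ \ \forall\xi\in K\quad\Longrightarrow\quad\limsup_n q(z_n)\le0.$$

The first lemma is a category argument in the manner of Fort [13].

**Lemma 1.1** Let $W$ be a complete metric space, $h:W\to Y$ be $-C$-continuous, $U\subset W$ be nonempty and open, and $\eta>0$. There are a nonempty open set $V\subset U$ and a number $M$ such that $|h(u)-h(v)|_c\le\eta$ for $u,v\in V$, and $\{v\in V:\|h(v)\|\le M\}$ is dense in $V$.

**Proof** Let $D_k$ consist of those $u\in U$ for which $\|h(u)\|\le k$ and $h(v)\le h(u)+\frac\eta2c$ whenever $d(u,v)<1/k$. These sets cover $U$. By Baire's theorem, some $D_k$ is dense in a nonempty open set $V\subset U$, and we may assume $\operatorname{diam}V<1/k$. Given $u,v\in V$, choose $u'\in D_k\cap V$ so near $v$ that $h(u')\le h(v)+\frac\eta2c$. Then $h(u)\le h(u')+\frac\eta2c\le h(v)+\eta c$. Exchange $u$ and $v$, and take $M=k$. ∎

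The second lemma supplies approximate tangents. It uses the classical smoothing of Lipschitz mappings by infinite convolution (see [14, Chapter 6]).

**Lemma 1.2** Let $C$ be normal and $g:E\to Y$ be $C$-concave and $-C$-continuous. Let $v\in\operatorname{int}E$, let $X_0\subset X$ be a closed separable subspace containing $v$, and let $\varepsilon>0$. There is a bounded linear operator $L:X_0\to Y$ with
$$g(x)\le g(v)+L(x-v)+\varepsilon c,\quad\forall x\in E\cap X_0.\tag{2}$$

**Proof** Give $Y$ the equivalent norm $|\cdot|_c$. By Lemma 1.1, $g$ is bounded on a nonempty open set $V\subset\operatorname{int}E$. Write $v=(1-t)a+ta'$ with $a\in V$, $a'\in E$ and $0\le t<1$. By concavity, $g$ is bounded below on the neighborhood $(1-t)V+ta'$ of $v$. By $-C$-continuity, it is bounded above near $v$. Thus the concave functions $\xi\circ g$, $\xi\in K$, are uniformly bounded near $v$, and so uniformly Lipschitz on a smaller neighborhood. Hence there are $\Lambda,r>0$ such that $g$ is $\Lambda$-Lipschitz on $v+2rB\subset E$ and $2\Lambda r\le\varepsilon$.

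We may assume $X_0\neq\{0\}$. Choose unit vectors $v_1,v_2,\dots$ with dense span in $X_0$, and independent random variables $\tau_k$ uniformly distributed on $[-1,1]$. Put $r_k=2^{-k}r$, $Z=\sum_kr_k\tau_kv_k$ and $Z_k=Z-r_k\tau_kv_k$. The Bochner integral
$$\psi(u)=\mathbb E\,g(v+u+Z),\qquad u\in X_0,\ \|u\|<r,$$
defines a $\Lambda$-Lipschitz mapping. Integrating first in $\tau_k$, we see that its derivative in the direction $v_k$ is
$$\frac1{2r_k}\,\mathbb E\,[g(v+u+Z_k+r_kv_k)-g(v+u+Z_k-r_kv_k)],$$
which is continuous in $u$. Therefore
$$Lu=\lim_{s\to0}\frac{\psi(su)-\psi(0)}s$$
exists and is linear on the span of the $v_k$. Since $\psi$ is Lipschitz and $Y$ is complete, the limit exists on all of $X_0$ and defines a bounded linear operator.

Let $x\in E\cap X_0$ and $u=x-v$. For small $s>0$,
$$(1-s)g(v+Z)+sg(x)\le g(v+(1-s)Z+su)\le g(v+Z+su)+\Lambda sr\,c.$$
Take expectations, subtract $(1-s)\psi(0)$, divide by $s$ and let $s\downarrow0$. This gives $g(x)\le\psi(0)+Lu+\Lambda rc$. As $\psi(0)\le g(v)+\Lambda rc$, we obtain (2). ∎

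**Lemma 1.3** (Lindenstrauss [15]) Each separable subspace of a reflexive Banach space lies in a closed separable subspace that is the range of a bounded linear projection.

## 2 Well-posedness for strongly concave weak vector equilibrium problems

**Definition 2.1** ([7]) Let $p_n\to p$. A sequence $\{x_n\}\subset E$ is an *approximating sequence* for $(\mathrm{WVEP})_p$ along $\{p_n\}$ if, for some positive $\varepsilon_n\to0$, one has $F(p_n,x_n,y)+\varepsilon_nc\notin-\operatorname{int}C$ for all $y\in E$. Equivalently,
$$q(F(p_n,x_n,y))\ge-\varepsilon_n,\quad\forall y\in E.\tag{3}$$
The family is *parametric well-posed* if, for each $p$, the set $S(p)$ is nonempty and every such sequence has a subsequence converging in norm to a point of $S(p)$.

In that case each $S(p)$ is compact, since every sequence in $S(p)$ is approximating.

**Definition 2.2** We call $\{(\mathrm{WVEP})_p:p\in P\}$ a *concave family* on $E$ if

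(i) $S(p)\neq\emptyset$ for all $p$;

(ii) $F(p,x,x)=0$ for all $p$ and $x$;

(iii) each $F(p,\cdot,y)$ is $-C$-continuous, and
$$\limsup_nq\big(F(p_n,w_n,y)-F(p,w_n,y)\big)\le0\tag{4}$$
whenever $p_n\to p$, $y\in E$, and $\{w_n\}\subset E$ is bounded;

(iv) each $F(p,\cdot,y)$ is $C$-concave.

It is a *strongly concave family* if, in addition, there is $\kappa>0$ such that each $F(p,\cdot,y)+\kappa\|\cdot\|^2c$ is $C$-concave.

**Remark 2.1** In a Hilbert space this is the usual strong concavity. Three hypotheses of [7, Theorem 2.5] are not imposed here: boundedness of $S(p)$, the condition involving $-\operatorname{bd}C$, and boundedness of $\{F(p_n,x_n,y)\}$. On the other hand, (4) asks for uniformity on bounded sets, and joint continuity cannot replace it even when $Y=\mathbb R$. Indeed, let $a:\mathbb R\to\ell_2$ be bounded and weakly continuous, with $a(0)=0$ and $a(1/n)=e_n$. The continuous function $F(p,x,y)=\|y\|^2-\|x\|^2-2\langle a(p),y-x\rangle$ has $S(p)=\{a(p)\}$, so it is not parametric well-posed.

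We first reduce well-posedness on a given feasible set to the Mazur property. The sufficiency part is the classical Kadec–Klee argument.

**Theorem 2.1** For a nonempty closed convex set $E\subset X$, the following are equivalent.

(a) Every strongly concave family on $E$ is parametric well-posed.

(b) For every concave family on $E$ and every $p$, each weakly convergent approximating sequence for $(\mathrm{WVEP})_p$ has its limit in $S(p)$.

(c) $E$ has the Mazur property for $(Y,C)$.

If these conditions fail, some strongly concave family of the form $F(p,x,y)=f(y)-f(x)$ has a bounded noncompact solution set.

**Proof** We begin by showing that approximating sequences of a strongly concave family are always bounded. Suppose, after passing to a subsequence, that $\|x_n\|\to\infty$. Fix $y\in E$, and choose $r>0$ with $F(p,\cdot,y)\le c$ on $E\cap(y+2rB)$. The mapping
$$G_n(x)=F(p_n,x,y)+\kappa(\|x\|^2-\|y\|^2)c$$
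is $C$-concave and vanishes at $y$. For large $n$, put $t_n=r/\|x_n-y\|$ and $w_n=y+t_n(x_n-y)$. By (4), $q(G_n(w_n))\le M$ for some $M$. Since $t_nG_n(x_n)\le G_n(w_n)$, inequality (3) gives
$$-\varepsilon_n+\kappa(\|x_n\|^2-\|y\|^2)\le M\|x_n-y\|/r,$$
which is impossible for large $n$.

(c)⇒(b). Let $x_n\rightharpoonup x$ be approximating and let $y\in E$. By (3),
$$-\varepsilon_n\le q\big(F(p_n,x_n,y)-F(p,x_n,y)\big)+q\big(F(p,x_n,y)-F(p,x,y)\big)+q(F(p,x,y)).$$
By (4) and (c), $q(F(p,x,y))\ge0$. So $x\in S(p)$.

(c)⇒(a). An approximating sequence is bounded, so a subsequence satisfies $x_n\rightharpoonup x$. By (b), $x\in S(p)$. Apply (c) to $F(p,\cdot,x)+\kappa\|\cdot\|^2c$ to get
$$\limsup_n\big[q(F(p,x_n,x))+\kappa(\|x_n\|^2-\|x\|^2)\big]\le0.$$
By (3) and (4), $\liminf_nq(F(p,x_n,x))\ge0$. Hence $\limsup_n\|x_n\|\le\|x\|$, and the Kadec–Klee property gives $x_n\to x$.

Now suppose that (c) fails. After translating and scaling $g$ and passing to a subsequence, we have a $C$-concave, $-C$-continuous $g$ and points $x_n\rightharpoonup\bar x$ with
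$$g(\bar x)=0,\qquad\xi_n(g(x_n))\ge4,\qquad\xi_n\in K.$$

*Failure of (b).* By (1), there is $y_0\in E\setminus\{\bar x\}$ with $|g(y_0)|_c\le1$. Take $\ell_0\in X^*$ with $\ell_0(y_0-\bar x)=2$. Define
$$F(p,x,y_0)=g(x)-g(y_0)+\ell_0(x-y_0)c,\qquad F(p,x,y)=0\quad(y\ne y_0).$$
This is a concave family, with $y_0\in S(p)$. We have $q(F(p,x_n,y_0))\ge1+\ell_0(x_n-\bar x)$ and $q(F(p,\bar x,y_0))\le-1$. So $x_n\in S(p)$ for large $n$, but $\bar x\notin S(p)$.

*Failure of (a).* Choose $\kappa>0$ with $\kappa\|x_n\|^2\le1$ for all $n$. Let $\xi\in K$ be the weak* limit of $\{\xi_n\}$ along a free ultrafilter $\mathcal U$. The function $\kappa\|\cdot\|^2-\xi\circ g$ is convex and lower semicontinuous on $E$, and nonnegative at $\bar x$. So it majorizes $\ell(\cdot-\bar x)-1$ for some $\ell\in X^*$. Put
$$f(x)=\big(\kappa\|x\|^2-\ell(x-\bar x)\big)c-g(x),\qquad F(p,x,y)=f(y)-f(x).\tag{5}$$
Then $\xi\circ f\ge-1$ on $E$, while $\xi_n(f(x_n))\le-2$ for large $n$.

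Each $\xi_n\circ f$ is convex, lower semicontinuous and coercive, so it has a minimizer $s_n\in E$. Every such minimizer lies in $S(p)$. Thus (5) is a strongly concave family, and $S(p)$ is bounded by the first step.

If $S(p)$ were compact, $\{s_n\}$ would have a norm limit $s\in E$ along $\mathcal U$. Since $-f$ is $-C$-continuous, $f(s)\le f(s_n)+\frac12c$ for $\mathcal U$-almost all $n$. Hence $\xi_n(f(s))\le-\frac32$ for $\mathcal U$-almost all $n$, and $\xi(f(s))\le-\frac32$. This is a contradiction. ∎

The next theorem identifies the cones that work for all feasible sets. We write $\ell_1^+$ for the positive cone of $\ell_1$, $e_n$ for its unit vectors, and $\Delta=\{\lambda\in\ell_1^+:\|\lambda\|_1\le1\}$.

**Theorem 2.2** Let $X$ be infinite dimensional. The following are equivalent.

(a) Every strongly concave family, on every nonempty closed convex subset of $X$, is parametric well-posed.

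(b) $Y$ contains no hidden sequence.

(c) $C$ has the one-sided Schur property.

**Proof** (a)⇒(b). Suppose that $\{z_n\}$ is hidden, and let $M=\sup_n|z_n|_c$. Choose a normalized basic sequence $\{u_n\}$ in $X$. It is weakly null because $X$ is reflexive, and its coordinate functionals have norms at most some $\beta$ (see [17]). Define
$$E=\Big\{\sum_n\lambda_nu_n:\lambda\in\Delta\Big\},\qquad g\Big(\sum_n\lambda_nu_n\Big)=-\sum_n\lambda_nz_n.\tag{6}$$
The set $E$ is bounded and convex. It is closed because $\Delta$ is closed under coordinatewise limits. The mapping $g$ is affine.

Take points $x,x'\in E$ with coefficients $\lambda,\lambda'$. Fix $N$, and put $d=\beta\|x-x'\|$ and $\sigma=\sum_{n>N}\lambda_n$. Let $\xi\in K$. Since $\xi(z_n)+\xi(z_m)\ge0$ for $n\ne m$, at most one $\xi(z_n)$ is negative. Therefore
$$-\sum_{n>N}\lambda_n'\xi(z_n)\le M\sup_{n>N}\lambda_n'\le M(\sigma+d).$$
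Estimating the remaining terms directly and maximizing over $\xi$, we get
$$q(g(x')-g(x))\le MNd+M(\sigma+d)+M\sigma.$$
Choosing first $N$ large and then $d$ small shows that $g$ is $-C$-continuous. But $u_n\rightharpoonup0$ and $\inf_nq(g(u_n)-g(0))>0$. So $E$ lacks the Mazur property, and (a) fails by Theorem 2.1.

(b)⇒(c). We first prove the following claim.

*If $I\subset\mathbb N$ is infinite, $\{z_n\}_{n\in I}$ is bounded, $q(z_n)\to a$ along $I$, and $\delta>0$, then there are arbitrarily large $n\in I$ such that $q(\frac12(z_n+z_m))>a-\delta$ for infinitely many $m\in I$.*

Otherwise we can select inductively an infinite set of indices on which $q(z_n)\ge a-\delta/2$, and $q(\frac12(z_n+z_m))\le a-\delta$ for $n\ne m$. The vectors $(a-\delta)c-z_n$ then form a hidden sequence. This proves the claim.

Let $\{w_n\}\subset Y$ be bounded with $a_0=\limsup_nq(w_n)>0$. We must find $\xi\in K$ with $\limsup_n\xi(w_n)>0$. Put $\delta=a_0/9$ and $\delta_k=4^{-k}\delta$. We construct indices $n_1<n_2<\cdots$ and infinite sets $I_0\supset I_1\supset\cdots$ such that, with $s_k=\sum_{j=1}^k2^{-j}w_{n_j}$, the limits
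$$a_k=\lim_{m\in I_k}q(s_k+2^{-k}w_m)$$
exist. Start with $s_0=0$ and a set $I_0$ along which $q(w_m)\to a_0$.

At step $k$, apply the claim to $z_m=s_k+2^{-k}w_m$, $m\in I_k$. We obtain $n=n_{k+1}$, larger than the earlier indices, with $q(z_n)\le a_k+\delta_k$. We also obtain an infinite set $I_{k+1}\subset I_k$ along which $q(\frac12(z_n+z_m))$ has a limit that is at least $a_k-\delta_k$. Since
$$\tfrac12(z_n+z_m)=s_{k+1}+2^{-k-1}w_m,\qquad s_{k+1}=\tfrac12(s_k+z_n),$$
we have
$$a_{k+1}\ge a_k-\delta_k,\qquad q(s_{k+1})\le\tfrac12\big(q(s_k)+a_k+\delta_k\big).\tag{7}$$
Put $d_k=2^k(a_k-q(s_k))$. By (7), $d_{k+1}\ge d_k-3\cdot2^k\delta_k$. Hence $d_k\ge a_0-6\delta$ for all $k$.

Let $s=\lim_ks_k$, and choose $\xi\in K$ with $\xi(s)=q(s)$. By (7), $q(s)=\lim_ja_j\ge a_k-2\delta_k$. Consequently
$$\sum_{j\ge1}2^{-j}\xi(w_{n_{k+j}})=2^k\xi(s-s_k)\ge2^k\big(q(s)-q(s_k)\big)\ge a_0-8\delta=\delta$$
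for every $k$. So $\limsup_n\xi(w_n)\ge\delta>0$.

(c)⇒(a). By Theorem 2.1, it is enough to verify the Mazur property of an arbitrary $E$. Let $g$ be $C$-concave and $-C$-continuous, and let $x_n\rightharpoonup x$. The sequence $\{g(x_n)\}$ may be unbounded, so (c) will be applied at other points. Define
$$T\lambda=x+\sum_n\lambda_n(x_n-x)\in E,\qquad h(\lambda)=g(T\lambda)-g(x),\qquad\lambda\in\Delta.$$
The mapping $h$ is $C$-concave and $-C$-continuous on the complete metric space $\Delta$, and $h(0)=0$. Fix $\varepsilon>0$. We shall show that $h(e_n)\le5\varepsilon c$ for large $n$. Below, "open" means relatively open in $\ell_1^+$.

Choose $\rho\in(0,1)$ such that $h(\lambda)\le\varepsilon c$ for $\|\lambda\|_1<\rho$. By Lemma 1.1, $h\ge-Rc$ on some nonempty open set $V_0\subset\{\|\lambda\|_1<\rho\}$, where $R>0$. Take $\theta\in(0,1)$ with $\theta R\le\varepsilon$, and put $U=\frac\theta2V_0$. Since $h(\theta\lambda)\ge\theta h(\lambda)$,
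$$h(\lambda)\le\varepsilon c,\qquad h(2\lambda)\ge-\varepsilon c,\qquad\forall\lambda\in U.\tag{8}$$

By Lemma 1.1, there are a nonempty open set $V_1\subset U$ and a number $M$ such that $\{\|h\|\le M\}$ is dense in $V_1$. Choose $a\in V_1$ and $t\in(0,1)$ such that $V_1$ contains all $\lambda\in\ell_1^+$ with $\|\lambda-a\|_1\le3t$. A third application gives a nonempty open set $V_2\subset\{\|\lambda-a\|_1<t\}$ with
$$|h(\lambda)-h(\lambda')|_c\le t\varepsilon,\quad\forall\lambda,\lambda'\in V_2.\tag{9}$$

Fix $b\in V_2$. The set $O_n=\{\lambda\in V_2:\|\lambda-b\|_1<1/n,\ \lambda_n>0\}$ is nonempty and open. The mapping $\lambda\mapsto(1-t)\lambda+te_n$ is a homeomorphism of $\{\lambda\in\ell_1^+:\lambda_n>0\}$ onto $\{\lambda\in\ell_1^+:\lambda_n>t\}$. It therefore carries $O_n$ onto a nonempty open subset of $V_1$. So there are $b_n\in O_n$ for which the vectors
$$z_n=h((1-t)b_n+te_n)-h((1-t)b)$$
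form a bounded sequence.

We have $T((1-t)b_n+te_n)\rightharpoonup T((1-t)b)$. The weak upper semicontinuity of $\xi\circ g$ gives $\limsup_n\xi(z_n)\le0$ for each $\xi\in K$. By (c), $z_n\le t\varepsilon c$ for large $n$. For these $n$, concavity and (9) yield
$$t\,h(e_n)\le h((1-t)b)-(1-t)h(b)+2t\varepsilon c.$$
Concavity also gives $h((1-t)b)+t\,h(2b)\le(1+t)h(b)$. Combining these inequalities with (8), we get
$$g(x_n)-g(x)=h(e_n)\le2h(b)-h(2b)+2\varepsilon c\le5\varepsilon c.$$
This is the Mazur property. ∎

**Remark 2.2** Banakh and Hetman [8] call a convex set positively hiding if it meets all segments joining distinct points of some infinite set at positive distance from it. Definition 1.3 is a bounded midpoint version of their notion.

For a Banach space $Z$, let $C_Z=\{(t,z)\in\mathbb R\times Z:\|z\|\le t\}$ and $c=(1,0)$. Then $C_Z$ is normal and $q(t,z)=t+\|z\|$. Its one-sided Schur property says that $\limsup_n\|z_n\|=\sup_{\|\zeta\|\le1}\limsup_n\zeta(z_n)$ for all bounded sequences in $Z$. By [10, Proposition 5.1], this is the 1-Schur property of [9].

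The implication (b)⇒(c) is a cone analogue of [11, Theorem 2.1], which is proved there with Schreier families. The induction used above is modeled on the proofs of James's theorem and Simons's inequality [16].

The set (6) has empty interior. When interior points are present, the shape of a normal cone no longer matters.

**Theorem 2.3** Let $C$ be normal, and let $E\subset X$ be closed and convex with $\operatorname{int}E\ne\emptyset$. Every strongly concave family on $E$ is parametric well-posed if and only if every bounded linear operator from $X$ to $Y$ is compact.

**Proof** We use Theorem 2.1 in both directions.

Suppose that a bounded linear operator $L:X\to Y$ is not compact. By reflexivity there is a weakly null sequence $\{u_n\}$ with $\inf_n\|Lu_n\|>0$. Since $C$ is normal, we may change signs so that $\inf_nq(Lu_n)>0$. Fix $v\in\operatorname{int}E$, and scale the sequence so that $v+u_n\in E$. Then $g=L$ and $x_n=v+u_n$ violate the Mazur property.

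Conversely, suppose that all bounded linear operators from $X$ to $Y$ are compact. Let $g$ be $C$-concave and $-C$-continuous, let $x_n\rightharpoonup x$ in $E$, and let $\varepsilon>0$. Take $w\in\operatorname{int}E$. By (1), there is $\theta\in(0,\frac12)$ such that the interior point $v=x+\theta(w-x)$ satisfies
$$|g(v)-g(x)|_c\le\varepsilon,\qquad|g(2v-x)-g(x)|_c\le\varepsilon.$$
By Lemma 1.3, the points $x$, $w$ and $x_n$ lie in a closed separable complemented subspace $X_0$. Let $L:X_0\to Y$ be given by Lemma 1.2. It extends to $X$, so it is compact, and $L(x_n-x)\to0$.

Inequality (2) at the point $2v-x$ gives
$$L(x-v)\le g(v)-g(2v-x)+\varepsilon c\le3\varepsilon c.$$
At the point $x_n$ it then gives
$$g(x_n)\le g(v)+L(x-v)+L(x_n-x)+\varepsilon c\le g(x)+5\varepsilon c+L(x_n-x).$$
Hence $\limsup_nq(g(x_n)-g(x))\le5\varepsilon$, and $\varepsilon$ was arbitrary. ∎

**Remark 2.3** The ill-posed families produced in Theorems 2.2 and 2.3 have the form (5), with $g$ affine and bounded on bounded sets. They satisfy all five numbered hypotheses of [7, Theorem 2.5]. Indeed, $S(p)$ and all approximating sequences are bounded, and hence so is $\{F(p_n,x_n,y)\}$. Also, if $x\in S(p)$ and $F(p,x,y)\in-C$, then $f(y)\le f(x)$, so $y\in S(p)$. Restoring the three hypotheses omitted in Remark 2.1 would therefore change neither theorem.

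The mapping (6) need not be norm continuous. We do not determine the exact condition for norm continuous families on sets without interior, nor the analogue of Theorem 2.3 for cones that are not normal.

The positive results extend to the moving feasible sets of [7]. Here $A(p)$ replaces $E$ in $(\mathrm{WVEP})_p$, and $A(p_n)$ replaces $E$ in the definition of an approximating sequence.

**Corollary 2.1** Assume that $Y$ contains no hidden sequence. Alternatively, assume that $C$ is normal, $\operatorname{int}E\neq\emptyset$, and all bounded linear operators from $X$ to $Y$ are compact. Let $A$ be an upper and lower semicontinuous set-valued mapping on $P$ with nonempty closed convex values in $E$. Suppose that $F$ satisfies the conditions for a strongly concave family, and that (4) remains true with $F(p_n,w_n,y_n)$ in place of $F(p_n,w_n,y)$ whenever $y_n\to y$ in $E$. Then the family with feasible sets $A(p)$ is parametric well-posed.

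**Proof** By the proofs of Theorems 2.2 and 2.3, $E$ has the Mazur property. For $y\in A(p)$, lower semicontinuity provides $y_n\in A(p_n)$ with $y_n\to y$. Use $y_n$ as the test point for $x_n$ in the proof of Theorem 2.1. The first step, with $G_n$, $t_n$ and $w_n$ built from $y_n$, shows that an approximating sequence $\{x_n\}$ is bounded. By upper semicontinuity, $d(x_n,A(p))\to0$, so its weak cluster points lie in $A(p)$. The estimates in (c)⇒(b) and (c)⇒(a) now apply with the strengthened form of (4). ∎

The last two corollaries make the conditions concrete.

**Corollary 2.2** Let $X$ be infinite dimensional.

(1) If $\dim Y<\infty$, the conditions of Theorem 2.2 hold for every $C$. If $\dim Y=\infty$, they fail for some normal cone in $Y$.

(2) If they hold for a normal cone, then every weakly null sequence in $Y$ is norm null. In particular, they fail for all normal cones in an infinite dimensional reflexive space.

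(3) They hold for the cone of nonnegative functions in $C^1[0,1]$.

**Proof** A hidden sequence has no $|\cdot|_c$-Cauchy subsequence, because $2q(-z_n)\le q(z_m-z_n)$ for $m\ne n$. This proves the first part of (1). With the Arzelà–Ascoli theorem it also proves (3), where $c=1$ and $|\cdot|_c$ is the supremum norm. For (2), apply the one-sided Schur property to a weakly null sequence and to its negative.

Finally, let $\dim Y=\infty$ and identify $Y$ with $\mathbb R\times Z$. Choose a biorthogonal system $(z_n,z_n^*)$ in $Z$ with $\|z_n\|=1$ and $\|z_n^*\|\le\beta$. Renorm $Z$ by taking as unit ball the closed convex hull of
$$\beta^{-1}B_Z\cup\{\pm(z_n+z_m):n\ne m\}.$$
In the new norm, $\|z_n+z_m\|\le1$ and $\|z_n^*\|\le1$, so $\|z_n\|\ge1$. Thus $\{(1,2z_n)\}$ is hidden for the corresponding cone $C_Z$. ∎

**Corollary 2.3** Let $X$ be an infinite dimensional Hilbert space, $Y=\mathbb R\times\ell_r$ with $1\le r\le\infty$, and $C=\{(t,z):\|z\|_r\le t\}$.

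(1) If $r=1$, every strongly concave family on every nonempty closed convex set is parametric well-posed.

(2) If $1<r<2$, this holds on every closed convex set with interior points, but fails on some bounded closed convex set.

(3) If $r\ge2$, every closed convex set with interior points carries a strongly concave family that is not parametric well-posed.

In (2) and (3), the ill-posed family can be chosen with $F$ norm continuous and independent of $p$.

**Proof** (1) Let $\{(t_n,z_n)\}$ be bounded, with $\|z_n+z_m\|_1\le t_n+t_m$ for $n\ne m$. Pass to a subsequence such that $t_n\to t$, $z_n\to z$ coordinatewise, and $\|z_n-z\|_1\to a$. Then
$$\lim_n\|z_n\|_1=\|z\|_1+a=\tfrac12\lim_n\lim_m\|z_n+z_m\|_1\le t.$$
So the sequence is not hidden, and Theorem 2.2 applies.

(2) By Pitt's theorem (see [17]), every bounded linear operator from $\ell_2$ to $\ell_r$, $r<2$, is compact. Restricting to separable subspaces, the same holds for operators from $X$ to $Y$. So Theorem 2.3 gives the first assertion.

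For the second, take $E$ as in (6) with $\{u_n\}$ orthonormal, and put $g(\sum_n\lambda_nu_n)=(0,\lambda)$. This affine mapping is norm continuous, since
$$\|\lambda-\lambda'\|_r\le2^{1/r}\|\lambda-\lambda'\|_2^{1-1/r},\qquad\lambda,\lambda'\in\Delta.$$
As $q(g(u_n)-g(0))=1$, it violates the Mazur property. Construction (5) gives the required family.

(3) An orthogonal projection of $X$ onto a copy of $\ell_2$, followed by $x\mapsto(0,x)$, is a bounded noncompact operator into $Y$. Apply the first part of the proof of Theorem 2.3, and then (5). ∎
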